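# Detection thresholds and optimal motif-based tests for bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite expected degree distribution (B-EDD) model states that a network has no structure beyond its degrees. We determine, up to constant factors, when this hypothesis can be rejected. Take any fixed bounded graphon with degree functions bounded away from zero, and shrink its departure from the B-EDD model with the same degrees by a factor $\varepsilon$. We give an explicit index such that every test is powerless when the index tends to zero, while one motif-based test has power tending to one when it tends to infinity. This holds for all aspect ratios and densities, provided that both sides grow and the connection probabilities stay away from one. The test uses three families of motifs and needs only an upper bound on the null graphon. When both sides have order $n$ and the mean degree $D$ is bounded below, exactly three rates occur: $(nD)^{-1/2}$, $n^{-1/4}D^{-1/2}$ and $D^{-1/2}$. We also bound the $\chi^2$ divergence between two graphon models, neither of which need have independent edges, by the differences of their connected motif moments. For balanced networks with comparable connection probabilities, in very sparse or weak-signal regimes, it follows that finitely many trees are optimal for network comparison.

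## 1 Introduction

In a bipartite network, such as a record of which insects visit which plants, some nodes have many more partners than others. A first question is whether this imbalance explains everything else. The matching null hypothesis is the B-EDD model, an exchangeable bipartite form of the model of Chung and Lu (2002). Ouadah, Latouche and Robin (2022) showed that it expresses every motif probability in terms of star probabilities. They built goodness-of-fit and comparison tests on this formula and studied their power by simulation. Their work leaves two questions open. Which motifs should be counted against a given alternative? Can some other statistic succeed where motifs fail?

Optimality results for degree-corrected nulls have concerned the worst case. Following Gao and Lafferty (2017), Jin, Ke and Luo (2021) proved that signed four-cycles attain the minimax detection boundary for undirected mixed-membership models. In our notation this boundary is $\varepsilon\asymp D^{-1/2}$, the order of the Kesten–Stigum threshold (Mossel, Neeman and Sly, 2015).

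The work closest to ours is that of Cammarata and Ke (2023). They found the boundary for each mixed-membership alternative when the null is Erdős–Rényi, by combining four-cycles with the variance of the degrees. As they explain, that second statistic is of no use once the null can match the degrees. For Erdős–Rényi nulls, Yu, Zadik and Zhang (2024) and Bangachev and Bresler (2025) identify motifs that are optimal among polynomials of bounded degree. Relations between the degrees of neighbours are a familiar diagnostic (Newman, 2002; Hui and Wang, 2026). Dan (2026) observes, in a two-sample problem, that degree-preserving changes of a non-constant graphon generically affect motif densities at first order.

Our main result, Theorem 2, answers both questions at the level of rates. It covers every fixed direction of departure from a B-EDD model, for bounded graphons with degree functions bounded below. It gives the detection threshold *among all tests*, for any growing dimensions and any density that keeps the connection probabilities away from one. A single test, which does not know the direction, attains the threshold. For balanced networks with mean degree bounded below, the worst-case boundary is the true threshold only for departures that are invisible from the degrees on both sides. All other departures can be detected at a signal smaller by a factor $n^{1/4}$ or $n^{1/2}$.

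One difficulty is that the edges are dependent under the null, since the expected degrees are latent. For such nulls, lower bounds have been developed against low-degree polynomials (Rush et al., 2023; Sohn and Wein, 2025; Carpentier et al., 2025). Theorem 1 gives a bound against all tests. It also yields Theorem 3, on the comparison of two graphon models in very sparse or weak-signal regimes.

Section 2 introduces the alternatives and the statistics. Section 3 states the three theorems, and Section 4 illustrates them on block models. The remaining proofs are in Section 5.

## 2 Motifs and departures from the bipartite expected degree model

### 2.1 Model and alternatives

We observe the $m\times n$ incidence matrix $G$ of a graph with $m$ top nodes and $n$ bottom nodes. The latent variables $U_i,V_j$ are independent and uniform on $[0,1]$. Given them, the entries of $G$ are independent, with
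$$\mathbb P(G_{ij}=1\mid U,V)=\rho\,W(U_i,V_j),\qquad \iint W=1 .$$
The degree functions of the graphon $W$ are $g(u)=\int W(u,v)\,dv$ and $h(v)=\int W(u,v)\,du$. The B-EDD model is the case $W=g\otimes h$, where $(g\otimes h)(u,v)=g(u)h(v)$.

For a general $W$, put
$$\Delta=W-g\otimes h,\qquad W_\varepsilon=g\otimes h+\varepsilon\Delta\quad(0\le\varepsilon\le1).$$
Both margins of $\Delta$ vanish, so every $W_\varepsilon$ has degree functions $g$ and $h$. Let $\mathbb P_\varepsilon$ be the law of $G$ under $W_\varepsilon$.

**Assumption (A).** The graphon $W$ is fixed and bounded, $g$ and $h$ are bounded away from zero, and $\Delta\neq0$. Moreover $\rho\max(W,g\otimes h)\le1-\eta$ for a fixed $\eta>0$.

**Indices of a departure.** For integers $k,l\ge0$, define
$$\mu_{kl}=\iint g(u)^k\Delta(u,v)h(v)^l\,du\,dv,\qquad \mathcal S=\{(k,l):\mu_{kl}\ne0\},$$
$$k_*=\min\Big\{k:\int g(u)^k\Delta(u,\cdot)\,du\ne0\Big\},\qquad l_*=\min\Big\{l:\int\Delta(\cdot,v)h(v)^l\,dv\ne0\Big\}.$$
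Functions are identified almost everywhere, and $\min\emptyset=\infty$. We have $k_*,l_*\ge1$, and every $(k,l)\in\mathcal S$ satisfies $k\ge k_*$ and $l\ge l_*$. Polynomials are dense in the continuous functions on a compact set, so for one pair $(U,V)$,
$$\begin{aligned}\mathcal S=\emptyset&\iff\mathbb E[\Delta(U,V)\mid g(U),h(V)]=0,\\ l_*=\infty&\iff\mathbb E[\Delta(U,V)\mid U,h(V)]=0,\\ k_*=\infty&\iff\mathbb E[\Delta(U,V)\mid g(U),V]=0.\end{aligned}\tag{1}$$
Thus $\mathcal S\ne\emptyset$ when the expected degrees at the two ends of an edge are dependent. Likewise $l_*<\infty$ when top nodes differ in their preference for partners of high or low expected degree.

### 2.2 Motifs that violate the star formula

A motif $s$ is a bipartite graph with $p_s$ top nodes, $q_s$ bottom nodes, $d_s\geq1$ edges and no isolated node. We identify it with its edge set. It has $c_s\le m^{p_s}n^{q_s}$ copies in the complete bipartite graph. Let $\phi_s$ be the probability that all edges of a given copy are present.

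The star formula of Ouadah et al. (2022, Proposition 1) is the value $\overline\phi_s$ of $\phi_s$ under $g\otimes h$. Three families of motifs will matter. In each of them we *mark* some edges.

* The **double star** of order $(k,l)$, for $k,l\ge1$, has one marked edge. Its top end carries $k$ pendant edges and its bottom end carries $l$.
* The **top fork** of order $l\ge1$ has a top node joined by two marked edges to two bottom nodes. Each of these carries $l$ pendant edges. The **bottom fork** of order $k\geq 1$ is its mirror image.
* The **square** is the four-cycle, with all edges marked.

Call this collection $\mathcal M$. Its smallest members are motifs 5, 10, 14 and 6 in the numbering used by Ouadah et al. Put
$$\kappa=\min\Big\{\min_{(k,l)\in\mathcal S}(k+l+1),\ 2k_*+2,\ 2l_*+2\Big\}\in\{3,4,\dots,\infty\}.$$

**Proposition 1.** *Under $\mathbb P_\varepsilon$,*
$$\phi_s-\overline\phi_s=\rho^{d_s}\sum_{\emptyset\ne F\subset s}\varepsilon^{|F|}I(s,F),\qquad I(s,F)=\int\prod_{(i,j)\in F}\Delta(u_i,v_j)\prod_{(i,j)\in s\setminus F}g(u_i)h(v_j).$$
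*If $I(s,F)\neq0$, then:*

* *(a) each top leaf of $F$ has degree at least $k_*+1$ in $s$, and each bottom leaf of $F$ has degree at least $l_*+1$ in $s$;*
* *(b) if an isolated edge of $F$ has top and bottom degrees $k+1$ and $l+1$ in $s$, then $(k,l)\in\mathcal S$.*

*For $\varepsilon=1$, $\kappa$ is the least number of edges of a tree with $\phi_s\ne\overline\phi_s$.*

*Proof.* Expanding the product of the factors $W_\varepsilon$ gives the formula. Integrating out a bottom leaf of $F$ that has degree $l+1$ in $s$ produces $\int\Delta(\cdot,v)h(v)^l\,dv$, and top leaves are symmetric. An isolated edge of $F$ produces the factor $\mu_{kl}$. This proves (a) and (b).

If $s$ is a tree, each component of $F$ is an isolated edge or has two leaves at distance at least two. By (a) and (b), a tree that violates the formula has at least $\kappa$ edges.

Conversely, (a) shows that $F$ cannot contain a pendant edge of $s$. The double star of order $(k,l)$ therefore has discrepancy $\rho^{d_s}\mu_{kl}$. If $\kappa=2l_*+2$, then $\mu_{1l_*}=0$, because $l_*+2<\kappa$. The top fork of order $l_*$ then has discrepancy $\rho^{d_s}\int(\int\Delta h^{l_*}dv)^2du>0$. The case $\kappa=2k_*+2$ is symmetric. ∎

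### 2.3 Centred motif statistics and their moments

Let $s\in\mathcal M$ have $r$ marked edges. For each marked edge $(i,j)$, adjoin a new top node $i'$ and a new bottom node $j'$. In the indicator $\prod_{(i,j)\in s}G_{ij}$, replace the factor of each marked edge by the determinant
$$G_{ij}G_{i'j'}-G_{ij'}G_{i'j}.$$
This is the classical tetrad difference for rank-one structure. Let $T_s$ be the average of the resulting polynomial over all injective, side-preserving placements of its nodes in the network.

The polynomial has $2^r$ monomials, each of degree $e=d_s+r$. So $T_s$ is a signed sum of frequencies of possibly disconnected motifs. For a double star, its mean is $\phi_1(\phi_s-\overline\phi_s)$, where $\phi_1=\rho$ is the edge probability.

Call a set $F$ of node pairs *admissible* if it is contained in one of the monomials. Let $r(F)$ be the number of determinants that it meets, and let $p_F,q_F$ be its numbers of top and bottom nodes. Define
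$$\nu(F)=m^{p_F}n^{q_F}\rho^{|F|},\qquad \sigma_s(y)=\sum_{F\text{ admissible},\ r(F)=r}y^{\,e-|F|/2}\Big[\binom m{p_F}\binom n{q_F}\Big]^{-1/2}.$$

**Proposition 2.** *Under any B-EDD model with $g\otimes h\le M$, we have $\mathbb E\,T_s^2\le\sigma_s(M\rho)^2$. Under (A), $\mathbb E_\varepsilon T_s=\rho^e\varepsilon^r\lambda_s$, where $\lambda_s$ equals*
$$\mu_{kl},\qquad \int\Big(\int\Delta h^l\,dv\Big)^2du,\qquad \iint\Big(\int\Delta(u,v)\Delta(u',v)\,dv\Big)^2du\,du'$$
*for the double star, the top fork and the square, respectively. Bottom forks are symmetric. Moreover, with $C$ depending only on $W$ and $s$,*
$$\operatorname{Var}_\varepsilon T_s\le C\rho^{2e}\varepsilon^{2r}\Big(\frac1m+\frac1n+\sum_{F\ne\emptyset\text{ admissible}}\frac1{\varepsilon^{2r(F)}\nu(F)}\Big).\tag{2}$$

## 3 Tests for bipartite networks

**Asymptotic framework.** We consider sequences with $\min(m,n)\to\infty$. The density $\rho$ and the strength $\varepsilon\in(0,1]$ may vary along the sequence.

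We write $\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2-1$. If this divergence tends to zero, so does the total variation distance, and the power of every test exceeds its size by $o(1)$ at most. If it stays bounded, no test has both errors tending to zero.

### 3.1 Motifs control the distance between two models

Consider two models with connection probabilities $\pi_0(U_i,V_j)$ and $\pi_1(U_i,V_j)$, and with laws $\mathbb P_0$ and $\mathbb P_1$. Fix a number $\pi_*\in[0,1]$, and define
$$\theta_0(s)=\mathbb E_0\prod_{(i,j)\in s}(G_{ij}-\pi_*),\qquad \theta_1(s)=\mathbb E_1\prod_{(i,j)\in s}(G_{ij}-\pi_*).$$
When $\pi_*=0$ these are the motif probabilities.

**Theorem 1.** *Suppose that $|\pi_0-\pi_*|\le x$ and $\pi_0(1-\pi_0)\ge\sigma^2$, with $x,\sigma>0$. Put $B=\max(m,n)\,x^2/\sigma^2$. Then, for all $m,n$ and every $\pi_1$,*
$$\log\big(1+\chi^2(\mathbb P_1\|\mathbb P_0)\big)\le\sum_{s\text{ connected}}c_s\Big(\frac2{\sigma^2}\Big)^{d_s}e^{2B(p_s+q_s)}\big(\theta_1(s)-\theta_0(s)\big)^2 .$$

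*Sketch of proof.* We construct a function of the graph and the null latent variables whose conditional expectation given the graph is the likelihood ratio. Each of its terms cuts a set of nodes off from the network and inserts a motif on them. These terms are close enough to orthogonal for a Schur test. The proof is in Section 5.2.

**Remark 1.** The idea of building such a function on the space enlarged by the latent variables comes from Sohn and Wein (2025), who use it against low-degree estimators. The function constructed here reproduces the moments of all degrees. The bound is useful when $B$ is small.

### 3.2 Goodness-of-fit tests for the B-EDD model

Fix a level $\alpha\in(0,1)$ and a bound $M\ge1$. Choose positive weights $\alpha_s$ with $\sum_{s\in\mathcal M}\alpha_s\le\alpha/2$. With $X=\sum_{ij}G_{ij}$, put $\widehat\rho=(2X+8/\alpha)/(mn)$. The **motif test** rejects the B-EDD model when
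$$|T_s|>\sigma_s(M\widehat\rho)/\sqrt{\alpha_s}$$
for some $s\in\mathcal M$ whose statistic fits in the network.

Let $a=\min(1,n\rho)$ and $b=\min(1,m\rho)$. Define the **detection index** $\Psi=\Psi_1+\Psi_2+\Psi_2'+\Psi_4$ by
$$\Psi_1=mn\rho\,\varepsilon^2\max_{(k,l)\in\mathcal S}a^kb^l,\qquad \Psi_2=mn^2\rho^2\varepsilon^4\,b^{2l_*},$$
$$\Psi_2'=m^2n\rho^2\varepsilon^4\,a^{2k_*},\qquad \Psi_4=mn\rho^2\varepsilon^4 .$$
A term is zero when its index set is empty or its exponent is infinite. The four terms belong to double stars, top forks, bottom forks and the square.

**Theorem 2.** *Under every B-EDD model with $g\otimes h\le M$, the motif test rejects with probability at most $\alpha+4M(1/m+1/n)$. Under (A), the following hold.*

1. *If $\Psi\to\infty$, the motif test rejects with $\mathbb P_\varepsilon$-probability tending to one.*
2. *If $\Psi\to0$, then $\chi^2(\mathbb P_\varepsilon\|\mathbb P_0)\to0$. Every test is then powerless, even one that knows $W$, $\rho$ and $\varepsilon$.*
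3. *There is $c>0$, depending only on $W$ and $\eta$, such that $\chi^2(\mathbb P_\varepsilon\|\mathbb P_0)$ stays bounded whenever $\Psi$ is bounded and $\Psi_4\le c$.*

*Sketch of proof.* Part 1 follows from Proposition 2 and a lower bound on $\nu(F)$. For parts 2 and 3, we reveal the expected degrees on each side whose mean degree is bounded below, which costs only a constant. When both mean degrees vanish, we reveal nothing and apply Theorem 1. The proof is in Sections 5.4 and 5.5.

Below, a *threshold* for $\varepsilon$ or $\rho$ is a sequence such that part 1 applies when the ratio of the parameter to it tends to infinity, and part 2 applies when this ratio tends to zero.

**Corollary 1.** *Assume (A), $m\asymp n$, and that $D=n\rho$ is bounded away from zero. The threshold for $\varepsilon$ is as follows.*

| Departure | Threshold | Attained by |
|---|---|---|
| $\mathcal S\neq\emptyset$ | $(nD)^{-1/2}$ | a double star |
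| $\mathcal S=\emptyset$ and $\min(k_*,l_*)<\infty$ | $n^{-1/4}D^{-1/2}$ | a fork |
| $k_*=l_*=\infty$ | $D^{-1/2}$ | the square |

*Proof.* Here $a\asymp b\asymp1$. The terms of $\Psi$ that are present have orders $nD\varepsilon^2$, $nD^2\varepsilon^4$ and $D^2\varepsilon^4$. ∎

**Corollary 2.** *Assume (A), $m\asymp n$ and $\varepsilon=1$. The threshold for $\rho$ is $n^{-1-1/\kappa}$, read as $n^{-1}$ when $\kappa=\infty$.*

*Proof.* The index increases with $\rho$. For $n\rho\le1$ it has order $n(n\rho)^\kappa+(n\rho)^2$, the first term being absent if $\kappa=\infty$. ∎

By Proposition 1, when $\kappa<\infty$ a fixed alternative becomes detectable exactly when the smallest tree violating the star formula starts to appear in the network.

**Remark 2.** Under the null, $T_s$ has mean zero *given the latent variables*. It therefore escapes their sampling fluctuations, which in general have relative order $n^{-1/2}$. This is what allows the first rate of Corollary 1 when $D\to\infty$. The critical values come from Chebyshev's inequality and are conservative. We make no claim about optimal constants.

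**Remark 3.** Each $T_s$ can be computed in polynomial time, with an exponent that does not depend on its order. It has at most twelve non-pendant nodes. Once these are placed, the number of placements of the pendant nodes is a function of two degrees and at most one codegree.

### 3.3 Tests for the comparison of two bipartite networks

We now drop the product form. Let $m\asymp n$, and let
$$\pi_0=\pi_*+x\Lambda_0,\qquad\pi_1=\pi_*+x\Lambda_1,\qquad|\Lambda_0|,|\Lambda_1|\le1 .$$
Assume that both functions take values in $[\rho/M,\min(M\rho,1-\eta)]$, with $M$ and $\eta$ fixed. Put
$$\beta=nx^2/\rho,\qquad t_s(\Lambda)=\int\prod_{(i,j)\in s}\Lambda(u_i,v_j).$$
The choice $\pi_*=0$, $x=M\rho$ describes two sparse networks, with $\beta\asymp n\rho$. The choice $\pi_*=\rho$, $x=\rho\varepsilon$ describes two perturbations of the Erdős–Rényi model, with $\beta=n\rho\varepsilon^2$.

Say that a motif $s$ *separates* the models if thresholding the average of $\prod_{(i,j)\in s}(G_{ij}-\pi_*)$ over all placements gives a test whose two errors tend to zero.

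**Theorem 3.** *In this setting the following hold.*

1. *Let $\Lambda_0,\Lambda_1$ vary arbitrarily with $n$, and suppose that $\beta\le n^{-\gamma}$ for a fixed $\gamma>0$. Put*
$$Z=\max_{s\text{ tree},\ d_s\le1/\gamma}n\beta^{d_s}\big(t_s(\Lambda_1)-t_s(\Lambda_0)\big)^2,$$
*with $\max\emptyset=0$. If $Z\to0$, then $\chi^2(\mathbb P_1\|\mathbb P_0)\to0$. If $Z\to\infty$, a maximizing tree separates the models.*
2. *Let $\Lambda_0,\Lambda_1$ be fixed, and let $d$ be the least number of edges of a tree with $t_s(\Lambda_0)\ne t_s(\Lambda_1)$. If $d<\infty$, the divergence tends to zero when $n\beta^d\to0$, and that tree separates the models when $n\beta^d\to\infty$. If there is no such tree, the divergence tends to zero whenever $\beta\to0$.*

**Remark 4.** For two independent networks, the differences of these finitely many tree averages give a two-sample test in the setting of part 1. By (8) below, it can be calibrated without knowing $\Lambda_0$ or $\Lambda_1$, given $\pi_*,x,\rho$ and $M$.

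## 4 Illustration on latent block models

Let $g$ and $h$ be positive step functions with more than $k$ and $l$ distinct values, respectively, where $k,l\geq1$. Let $A_k$ be the orthogonal polynomial of degree $k$ for the law of $g(u)$ under the measure $g(u)\,du$. Define $A'_l$ in the same way from $h$. Let $z(u)$ equal $+1$ on one half of each step of $g$ and $-1$ on the other half, and define $z'(v)$ likewise.

For small $\delta>0$, the graphon $W=(g\otimes h)(1+\delta f)$ is a latent block model with degree functions $g$ and $h$ in each of the following cases.

| $f(u,v)$ | Minimal element of $\mathcal S$ | $k_*$ | $l_*$ |
|---|---|---|---|
| $A_k(g(u))A'_l(h(v))$ | $(k,l)$ | $k$ | $l$ |
| $z(u)A'_l(h(v))$ | none | $\infty$ | $l$ |
| $z(u)z'(v)$ | none | $\infty$ | $\infty$ |

So all three rates of Corollary 1 occur. Taking $l=k$ or $l=k+1$ in the first row gives every finite $\kappa\ge3$.

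**Motifs of unbounded size.** Take $k=l=K$ in the first row, and let $s$ have maximum degree at most $K$. By Proposition 1(a), only sets $F$ without leaves contribute. Hence $\phi_s/\overline\phi_s=1+O(\varepsilon^4)$, and the ratio is exactly one for trees. Yet a larger double star detects this departure at first order in $\varepsilon$. No finite catalogue of motifs contains the first-order signal of every departure that has one.

**The role of the aspect ratio.** Take the second row with $\varepsilon=1$ and $m\le n$. The fork succeeds when $m\rho\gg(\sqrt m/n)^{1/(l+1)}$. The square succeeds when $\rho\gg(mn)^{-1/2}$, which is the order of the threshold of Florescu and Perkins (2016). For $l\ge2$, the square becomes the better motif once $n\gg m^{l/(l-1)}$.

## 5 Proofs

### 5.1 Definitions and technical lemmas

The letter $C$ denotes constants that may change from line to line and do not depend on $m,n,\rho,\varepsilon$. Let $P_{ij}$ be the conditional probability of an edge given the latent variables, and let $Y_{ij}=G_{ij}-P_{ij}$.

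The first lemma is the usual estimate for generalized $U$-statistics (Janson and Nowicki, 1991; Le Minh, 2024).

**Lemma 1.** *Let $\varphi$ range over the placements of $p$ top nodes and $q$ bottom nodes. Let $c(\varphi)$ be a function of the latent variables of the placed nodes, with $|c|\le\bar c$. Suppose that $P_{ij}\le y$. For a nonempty set $F$ of pairs of these nodes,*
$$\mathbb E\Big(\operatorname*{avg}_\varphi\,c(\varphi)\prod_{(i,j)\in\varphi(F)}Y_{ij}\Big)^2\le\frac{\bar c^2y^{|F|}}{\binom m{p_F}\binom n{q_F}},\qquad \operatorname{Var}\Big(\operatorname*{avg}_\varphi c(\varphi)\Big)\le\bar c^2\Big(\frac{p^2}m+\frac{q^2}n\Big).$$

*Proof.* Take two independent uniform placements. Given the latent variables, their products of $Y$'s are orthogonal unless the two images of $F$ coincide. In that case the conditional expectation is at most $y^{|F|}$. Coincidence requires the same node sets, which gives the first bound. The two placements share a node with probability at most $p^2/m+q^2/n$, which gives the second. ∎

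We use the standard fact that there are at most $C^d$ tree motifs with $d$ edges.

**Lemma 2.** *If $\max(m,n)\,y$ is below a small absolute constant, then*
$$\sum_{s\text{ connected, not a tree}}c_sy^{d_s}\le C(mny^2)^2 .$$

*Proof.* A connected graph with a cycle, on $p$ top and $q$ bottom nodes, has $p,q\ge2$. It contains a spanning tree plus one edge, that is, $p+q$ edges. There are at most $C^{p+q}m^pn^q$ such labelled subgraphs. Summing over the other edges on the same nodes multiplies the weight by $(1+y)^{pq}\le e^{nyp}\le e^p$. The total is at most $\sum_{p,q\ge2}(Cmy)^p(Cny)^q$. ∎

Write $K\preceq K'$ when the kernel $K'-K$ is positive semidefinite.

**Lemma 3.** *(a) Let $S$ be a sum of $m$ independent centred variables bounded by $A$. Then $\mathbb Ee^{\lambda S}\le e^{\lambda^2mA^2/2}$. If $0\le2\lambda mA^2<1$, then also $\mathbb Ee^{\lambda S^2}\le(1-2\lambda mA^2)^{-1/2}$.*

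*(b) If $0\preceq K\preceq K'$ are bounded and $U,U'$ are i.i.d., then $\mathbb Ee^{K(U,U')}\le\mathbb Ee^{K'(U,U')}$.*

*Proof.* The first bound in (a) is Hoeffding's lemma. The second follows by writing $e^{\lambda S^2}=\mathbb E(e^{\sqrt{2\lambda}\,\mathcal NS}\mid S)$ with $\mathcal N$ standard normal.

For (b), the Schur product theorem shows that each difference of pointwise powers $K'^j-K^j$ is positive semidefinite. Such a kernel has nonnegative mean at two i.i.d. points. Sum the exponential series. ∎

### 5.2 Proof of Theorem 1

Let $H$ be a set of top–bottom pairs, viewed as a graph with $v(H)$ non-isolated nodes. Let $\partial H\supset H$ be the set of all pairs with at least one end among these nodes. Then $|\partial H|\le\max(m,n)v(H)$.

The moments $\theta_0,\theta_1$ are multiplicative over connected components. Put $\delta(\emptyset)=1$, and
$$\delta(H)=\prod_{s\text{ component of }H}\big(\theta_1(s)-\theta_0(s)\big).$$

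**A representation of the likelihood ratio.** We work under the null model, including its latent variables. For a pair $e$, set
$$\xi_e=\frac{G_e-P_e}{P_e(1-P_e)},\qquad\zeta_e=1-(P_e-\pi_*)\xi_e .$$
Given the latent variables, distinct pairs are independent, and
$$\mathbb E\xi_e=0,\qquad\mathbb E\xi_e(G_e-\pi_*)=1,\qquad\mathbb E\zeta_e=1,\qquad\mathbb E\zeta_e(G_e-\pi_*)=0 .$$
Define
$$\ell_H=\prod_{e\in H}\xi_e\prod_{e\in\partial H\setminus H}\zeta_e,\qquad L=\sum_H\delta(H)\ell_H .$$
By these four identities, $\mathbb E_0[\ell_H\prod_{e\in H'}(G_e-\pi_*)]$ vanishes unless $H'\cap\partial H=H$. This condition says that $H$ is a union of components of $H'$. When it holds, the expectation is $\theta_0(H'\setminus H)$. Hence
$$\mathbb E_0\Big[L\prod_{e\in H'}(G_e-\pi_*)\Big]=\prod_{s\text{ component of }H'}\big(\theta_0(s)+\delta(s)\big)=\theta_1(H').$$
These monomials span all functions of $G$, and $\mathbb P_0$ has full support. Therefore $d\mathbb P_1/d\mathbb P_0=\mathbb E_0(L\mid G)$. By Jensen's inequality, $1+\chi^2\le\mathbb E_0L^2$.

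**The second moment.** Given the latent variables,
$$\mathbb E\xi_e^2\le\sigma^{-2},\qquad|\mathbb E\xi_e\zeta_e|\le x/\sigma^2,\qquad\mathbb E\zeta_e^2\le1+x^2/\sigma^2 .$$
So $\mathbb E_0\ell_H\ell_{H'}=0$ unless $H\subset\partial H'$ and $H'\subset\partial H$. In that case its absolute value is at most
$$w(H,H')=\sigma^{-2|H\cap H'|}(x/\sigma^2)^{|H\triangle H'|}(1+x^2/\sigma^2)^{|\partial H\cap\partial H'|}.$$
Use the symmetry of $w$ and the inequality
$$2|\delta(H)\delta(H')|\le\delta(H)^2x^{|H'|-|H|}+\delta(H')^2x^{|H|-|H'|}.$$
This gives
$$\begin{aligned}\mathbb E_0L^2&\le\sum_H\delta(H)^2\sum_{H'\subset\partial H}w(H,H')x^{|H'|-|H|}\\&\le\sum_H\delta(H)^2\sigma^{-2|H|}(1+x^2/\sigma^2)^{|\partial H|}\sum_{H'\subset\partial H}(x^2/\sigma^2)^{|H'\setminus H|}\\&\le\sum_H\delta(H)^2(2/\sigma^2)^{|H|}e^{2Bv(H)} .\end{aligned}$$
The last summand is nonnegative and multiplicative over components. The sum is therefore at most the exponential of its restriction to nonempty connected $H$. ∎

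### 5.3 Proof of Proposition 2

Integrating a determinant over its two adjoined nodes gives $\rho^2(W_\varepsilon-g\otimes h)(u_i,v_j)=\rho^2\varepsilon\Delta(u_i,v_j)$. Integrating a pendant node gives $\rho g$ or $\rho h$ at its neighbour. The formulas for the mean follow.

Substitute $G=P+Y$ in the polynomial defining $T_s$. It becomes $\sum_Fc_F\prod_{(i,j)\in F}Y_{ij}$, where $F$ ranges over the admissible sets. The coefficient $c_F$ is a signed product of entries of $P$, with one factor $P_{ij}P_{i'j'}-P_{ij'}P_{i'j}$ for each determinant that $F$ does not meet.

Under a B-EDD model that factor is zero. Only sets with $r(F)=r$ remain, and they satisfy $|c_F|\le(M\rho)^{e-|F|}$. Lemma 1 and Minkowski's inequality give the null bound.

Under $\mathbb P_\varepsilon$ that factor is $O(\rho^2\varepsilon)$. Hence $|c_F|\le C\rho^{e-|F|}\varepsilon^{r-r(F)}$. Applying Lemma 1 to each $F$, including $F=\emptyset$, gives (2). ∎

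### 5.4 Proof of Theorem 2: level and power

**Level.** Under a B-EDD model with $g\otimes h\le M$, we have $g,h\le M$. So $\mathbb EX=mn\rho$ and
$$\operatorname{Var}X\le mn\rho+M(mn\rho)^2(1/m+1/n).\tag{3}$$
If $mn\rho\le8/\alpha$, then $\widehat\rho\ge\rho$ always. Otherwise Chebyshev's inequality gives
$$\mathbb P(\widehat\rho<\rho)\le\mathbb P(X<mn\rho/2)\le\alpha/2+4M(1/m+1/n).$$
The function $\sigma_s$ is increasing. By Proposition 2 and Markov's inequality, the probability of rejecting while $\widehat\rho\ge\rho$ is at most $\sum_s\alpha_s\le\alpha/2$.

**Power.** A subset of $\mathbb N^2$ has finitely many minimal elements, and the maximum in $\Psi_1$ is attained at one of them. Passing to subsequences, we may therefore fix one motif $s\in\mathcal M$ with $\lambda_s\ne0$ such that $\Gamma\varepsilon^{2r}\to\infty$. Up to symmetry, $\Gamma$ is
$$mn\rho\,a^kb^l,\qquad mn^2\rho^2b^{2l},\qquad\text{or}\qquad(mn\rho^2)^2,$$
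for a double star, a top fork or the square. In particular $\Gamma\ge1$ eventually. We claim that every nonempty admissible $F$ satisfies
$$\nu(F)\ge\Gamma^{\max(1,r(F))/r}.\tag{4}$$
The function $\nu$ is multiplicative over components. For a tree with $p$ top and $q$ bottom nodes,
$$\nu=mn\rho\,(n\rho)^{q-1}(m\rho)^{p-1}.\tag{5}$$

*Double star ($r=1$).* Each component of $F$ is a tree with $p\le l+1$ and $q\le k+1$. Each therefore has $\nu\ge\Gamma\ge1$.

*Top fork ($r=2$).* In a monomial, only the centre can be a top node of degree two. A component containing both edges at the centre has $q=2$ and $p\le2l+1$, so $\nu\ge\Gamma$. Any other component is a star around a bottom node, with at most $l+1$ edges. It meets at most one determinant and has $\nu\ge mn\rho b^l=(m\Gamma)^{1/2}\ge\Gamma^{1/2}$. This gives (4).

*Square ($r=4$).* Every node of a monomial has degree at most two, so $p_F,q_F\ge|F|/2$. Hence $\nu(F)\ge(mn\rho^2)^{|F|/2}=\Gamma^{|F|/4}$, and $|F|\ge\max(1,r(F))$.

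By (2) and (4),
$$\frac{\operatorname{Var}_\varepsilon T_s}{(\mathbb E_\varepsilon T_s)^2}\le C\Big(\frac1m+\frac1n+(\Gamma\varepsilon^{2r})^{-1/r}\Big)\to0 .$$
In each case $\Gamma\to\infty$ forces $mn\rho\to\infty$. The bound (3) holds under $\mathbb P_\varepsilon$ with another constant, so $\widehat\rho\le4\rho$ with probability tending to one. On that event, (4) gives $\sigma_s(M\widehat\rho)\le C\rho^e\Gamma^{-1/2}=o(\rho^e\varepsilon^r)$. Thus $|T_s|$ exceeds its critical value with probability tending to one. ∎

### 5.5 Proof of Theorem 2: lower bounds

Put $f=\Delta/(g\otimes h)$, which is bounded, and $\tau=\rho\varepsilon^2$. Then $\Psi_4=mn\tau^2$. The equivalences (1) also hold with $f$ in place of $\Delta$.

Assume $\Psi_4\le c$. We show that every subsequence has a further subsequence along which
$$\log(1+\chi^2)\le C\Psi+o(1).\tag{6}$$
This proves parts 2 and 3. By symmetry we may assume $m\le n$, and then that one of the three cases below holds. The constant in (6) may depend on the subsequence. The constants denoted by $C_0$, which determine $c$, depend only on $W$ and $\eta$.

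Revealing more information can only increase $\chi^2$. The first two cases combine this with the second moment method for mixtures (Ingster and Suslina, 2003). Let $U_i'$ be a conditionally independent copy of $U_i$ given $g(U_i)$. Define $V_j'$ likewise given $h(V_j)$. The pairs $\bar U_i=(U_i,U_i')$ are i.i.d., and so are the pairs $\bar V_j=(V_j,V_j')$.

#### Case 1: $m\rho$ is bounded away from zero

Reveal all $g(U_i)$ and $h(V_j)$. The null entries become independent, and a direct computation gives
$$1+\chi^2\le\mathbb E\prod_{ij}\big(1+\tau w(\bar U_i,\bar V_j)\big)\le\mathbb E\exp\Big(\tau\sum_{ij}w(\bar U_i,\bar V_j)\Big),$$
where all factors in the product are nonnegative and
$$w(\bar U,\bar V)=\frac{g(U)h(V)}{1-\rho g(U)h(V)}f(U,V)f(U',V').$$
Write the Hoeffding decomposition $w=w_0+w_1(\bar U)+w_2(\bar V)+w_3(\bar U,\bar V)$. All its terms are bounded by $C_0$. By (1) and conditional independence:

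* $w_0=0$ if $\mathcal S=\emptyset$;
* $w_1=0$ if $l_*=\infty$;
* $w_2=0$ if $k_*=\infty$.

By Hölder's inequality, it suffices to bound the four contributions separately, with $3\tau$ in place of $\tau$. Since $a$ and $b$ are bounded below, Lemma 3(a) gives
$$e^{3mn\tau w_0}\le e^{C\Psi_1},\qquad\mathbb Ee^{3n\tau\sum_iw_1(\bar U_i)}\le e^{C\Psi_2},\qquad\mathbb Ee^{3m\tau\sum_jw_2(\bar V_j)}\le e^{C\Psi_2'}.$$

For the last contribution, put $S(\bar V)=\sum_iw_3(\bar U_i,\bar V)$. As $m\tau\le\Psi_4^{1/2}$, we have $|3\tau S|\le1$ when $c$ is small. Also $\mathbb E_{\bar V}S=0$, so $\mathbb E_{\bar V}e^{3\tau S}\le\exp(9\tau^2\mathbb E_{\bar V}S^2)$. The columns are independent given the $\bar U_i$. Jensen's inequality and Lemma 3(a) then give
$$\mathbb Ee^{3\tau\sum_jS(\bar V_j)}\le\mathbb E\,e^{9n\tau^2S(\bar V)^2}\le(1-C_0\Psi_4)^{-1/2}.$$
For small $c$, this proves (6).

#### Case 2: $m\rho\to0$ and $n\rho$ is bounded away from zero

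Reveal only the values $g_i=g(U_i)$. Given $U=(U_1,\dots,U_m)$, the columns are i.i.d. Let $P_U$ be their law on subsets $I$ of the top nodes. The null law $P^0$ of a column depends only on the $g_i$. Hence
$$1+\chi^2\le\mathbb E(1+K)^n\le\mathbb Ee^{nK},\qquad K(U,U')=\sum_I\frac{(P_U-P^0)(I)\,(P_{U'}-P^0)(I)}{P^0(I)},$$
where we used $1+K\ge0$.

**Dominating the kernel.** Let $Q$ be the law that includes each node $i$ independently with probability $\rho g_i$. Since $\int h^{|I|}\ge1$, we eventually have
$$P^0(I)\ge(1-Cm\rho)\prod_{i\in I}\rho g_i\int h^{|I|}\ge Q(I)/2 .$$
Replace $P^0$ by $Q/2$ in the denominator, and apply Parseval's identity for the product measure $Q$. This gives
$$K\preceq2\sum_{J}\prod_{i\in J}\frac{\rho g_i}{1-\rho g_i}\,d_J(U)d_J(U'),$$
where $J$ ranges over the sets of top nodes and
$$d_J(U)=\int\Big\{\prod_{i\in J}\big(h(v)-1+\varepsilon h(v)f(U_i,v)\big)-(h(v)-1)^{|J|}\Big\}dv .$$
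For a set or a tuple $R$ of $r$ top nodes, define
$$y_{R,t}(U)=\int(h(v)-1)^th(v)^r\prod_{i\in R}f(U_i,v)\,dv .$$
Then $d_J=\sum_{\emptyset\ne R\subset J}\varepsilon^{|R|}y_{R,|J|-|R|}$. By the Cauchy–Schwarz inequality,
$$d_J\otimes d_J\preceq2^{|J|}\sum_{\emptyset\neq R\subset J}\varepsilon^{2|R|}\,y_{R,|J|-|R|}\otimes y_{R,|J|-|R|}.$$
Given $R$, there are at most $m^t/t!$ sets $J$ with $|J\setminus R|=t$. Allowing repetitions in $R$ only adds positive semidefinite terms. As $b=m\rho$, we obtain
$$K\preceq\sum_{r\ge1}\sum_{t\ge0}\frac{(C_0\tau)^r(C_0b)^t}{r!\,t!}\sum_{R\in\{1,\dots,m\}^r}y_{R,t}(U)y_{R,t}(U')=K_1+K_2 .$$
Here $K_1$ is the part with $r=1$ and $K_2$ is the rest. Apply Lemma 3(b) conditionally on the $g_i$, and then the Cauchy–Schwarz inequality. It remains to bound $\mathbb Ee^{2nK_1}$ and $\mathbb Ee^{2nK_2}$.

**The term $K_1$.** It is a sum of $m$ i.i.d. variables, built from
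$$y_t(u)=g(u)^{-1}\int\Delta(u,v)(h(v)-1)^t\,dv .$$
We have $|y_t|\le C^{t+1}$, and $y_t=0$ for $t<l_*$. Each variable is thus bounded by $C\tau b^{l_*}$.

Let $l_1$ be the least second coordinate of an element of $\mathcal S$. For $t<l_1$ and every $k\geq0$, the integral $\int g^{k+1}y_t$ is a combination of moments $\mu_{kl}$ with $l\le t$, so it vanishes. Hence $\mathbb E[y_t(U_i)\mid g_i]=0$. The mean of each variable is therefore at most $C\tau b^{l_1}$. As before, powers with an infinite exponent are zero. Since $a$ is bounded below, Lemma 3(a) gives
$$\mathbb Ee^{2nK_1}\le\exp\big(Cmn\tau b^{l_1}+Cmn^2\tau^2b^{2l_*}\big)\le e^{C(\Psi_1+\Psi_2)} .$$

**The term $K_2$.** Put $S(v,v')=\sum_if(U_i,v)f(U_i',v')$. The inner sum over $R$ is bounded in absolute value by $C_0^{t+r}\iint|S|^r$. Since $\tau|S|\le C_0b\le C_0$, summing over $t$ and $r\ge2$ gives
$$|K_2|\le C_0\tau^2\iint S(v,v')^2\,dv\,dv' .$$
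We have $|\mathbb ES|\le C_0m$. By (1), $\mathbb ES=0$ almost everywhere if $k_*=\infty$. Use $S^2\le2(\mathbb ES)^2+2(S-\mathbb ES)^2$, Jensen's inequality in $(v,v')$, and Lemma 3(a). We get
$$\mathbb Ee^{2nK_2}\le e^{C\Psi_2'}(1-C_0\Psi_4)^{-1/2}.$$
For small $c$, this proves (6).

#### Case 3: $n\rho\to0$

Apply Theorem 1 with $\pi_*=0$, $x=C\rho$ and $\sigma^2=\rho/C$. Then $B\to0$. Since $p_s+q_s\le2d_s$,
$$\log(1+\chi^2)\le\sum_{s\text{ connected}}c_s(C/\rho)^{d_s}(\phi_s-\overline\phi_s)^2 .$$
We have $|\phi_s-\overline\phi_s|\le(C\rho)^{d_s}$. By Lemma 2, the motifs with a cycle contribute $O((mn\rho^2)^2)=o(1)$. By Proposition 1, a tree $s$ contributes at most
$$C^{d_s}\max\{\nu(s)\varepsilon^{2|F|}:\ F\ne\emptyset,\ I(s,F)\ne0\},$$
and it contributes nothing if this set is empty.

We claim that, at every density with $m\rho,n\rho\le1$ and for every tree $s$,
$$F\neq\emptyset,\quad I(s,F)\ne0\quad\Longrightarrow\quad\nu(s)\varepsilon^{2|F|}\le\Psi .\tag{7}$$
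By (5), attaching a bottom node to a tree multiplies $\nu$ by $a\le1$, and attaching a top node multiplies it by $b\le1$.

If $F$ has an isolated edge, Proposition 1(b) shows that $s$ contains a double star of some order $(k,l)\in\mathcal S$. So $\nu(s)\varepsilon^{2|F|}\le\Psi_1$.

Otherwise, two leaves of $F$ are joined by a path of $F$ with at least two edges. By Proposition 1(a), a top end of this path has at least $k_*$ further neighbours in $s$, and a bottom end has at least $l_*$. These neighbours are distinct and off the path, because $s$ is a tree. There are three possibilities.

* If both ends are bottom nodes, then $\nu(s)\varepsilon^{2|F|}\le mn^2\rho^2b^{2l_*}\varepsilon^4=\Psi_2$.
* If both ends are top nodes, the same argument gives the bound $\Psi_2'$.
* If there is one end on each side, the path has at least three edges. Then $\nu(s)\varepsilon^{2|F|}\le m^2n^2\rho^3a^{k_*}b^{l_*}\varepsilon^4=(ab\,\Psi_2\Psi_2')^{1/2}\le\Psi$.

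This proves (7). To sum over trees, apply (7) at the density $A\rho$, where $A\geq1$ is a large constant. This is allowed once $An\rho\le1$. The change multiplies $\nu(s)$ by $A^{d_s}$. It multiplies $\Psi$ by at most $A^{j}$, where $j$ depends only on $k_*$, $l_*$ and the minimal elements of $\mathcal S$.

The trees therefore contribute at most $A^{j}\Psi\sum_{d\ge1}(C/A)^d$, with $C$ independent of $A$. Taking $A=2C$ proves (6). ∎

### 5.6 Proof of Theorem 3

**Lower bounds.** Apply Theorem 1 with $\sigma^2=\eta\rho/M$, so that $B\le C\beta$. The moments of the two models are $x^{d_s}t_s(\Lambda_0)$ and $x^{d_s}t_s(\Lambda_1)$. Treat the motifs with a cycle by Lemma 2, with $y=C\beta/n$. For small $\beta$ we obtain
$$\log(1+\chi^2)\le\sum_{s\text{ tree}}n(C\beta)^{d_s}\big(t_s(\Lambda_1)-t_s(\Lambda_0)\big)^2+C\beta^4 .$$
For fixed $d$ and small $\beta$, the trees with at least $d$ edges contribute $O(n\beta^d)$.

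In part 1, take for $d$ the least integer above $1/\gamma$. The bound becomes $CZ+o(1)$. In part 2 it is $O(n\beta^d+\beta^4)$, or $O(\beta^4)$ if no tree distinguishes the two kernels.

**Upper bounds.** Let $\widetilde T_s$ be the average of $\prod_{(i,j)\in s}(G_{ij}-\pi_*)$ over placements of a tree $s$. Under the model with kernel $\Lambda$, its mean is $x^{d_s}t_s(\Lambda)$.

Substitute $G_{ij}-\pi_*=x\Lambda(U_i,V_j)+Y_{ij}$ and apply Lemma 1. A nonempty $F\subset s$ is a forest, so it has at least $|F|+1$ nodes. Its term has second moment at most
$$Cx^{2(d_s-|F|)}\rho^{|F|}n^{-|F|-1}=Cx^{2d_s}/(n\beta^{|F|}).$$
The term $F=\emptyset$ has variance at most $Cx^{2d_s}/n$. Under either model, therefore,
$$\operatorname{Var}\widetilde T_s\le\frac{Cx^{2d_s}}{n\min(1,\beta)^{d_s}}.\tag{8}$$
When $Z\to\infty$ in part 1, or $n\beta^d\to\infty$ in part 2, this is negligible compared with the squared difference of the two means. Threshold at their midpoint and apply Chebyshev's inequality. ∎
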